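# Sharp Limits on the Choice of Sampling Distribution for Shapley Values of Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

KernelSHAP, LeverageSHAP and their relatives differ mainly in how they sample coalition sizes. Chen et al. (2025) showed on an artificial model with $d$ features that this choice can change the sample complexity by a factor of nearly $d$. They asked whether it matters for models used in practice. We determine how large the effect can be for tree ensembles, the models used in their experiments. For $T$ trees of depth $k$ with arbitrary real leaves, the largest gain of any size distribution over leverage scores is $\Theta(D)$, where $D=\min\{d,k^2,k\log_2 2T\}$. Each of their separations holds tightly with powers of $d$ replaced by powers of $D$. For even depth and unrestricted $T$, we compute the largest advantage of kernel weights exactly. Finally, for large depth and dimension, we show that every fixed distribution loses a factor of order $k$ on some ensemble. We identify the optimal constant and prove that distributions attaining it must converge to the modified $\ell_2$ distribution of Chen et al.

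## 1 Introduction

Shapley values are a standard way to divide a model's prediction among its input features. Let $v(S)$ be the prediction when the features in $S\subseteq[d]$ come from a test point and the others from a baseline. The Shapley value of feature $i$ in the game $v$ is

$$\phi_i^*=\frac1d\sum_{S\subseteq[d]\setminus\{i\}}\binom{d-1}{|S|}^{-1}\big(v(S\cup\{i\})-v(S)\big).$$

With only query access to $v$, this sum is estimated from sampled coalitions. The most common estimators draw a size $h$ from some distribution and then a uniform coalition of that size.

These distributions are usually compared on tree ensembles, for which exact values are available as ground truth [Lun+20]. This leads to the question studied here: *on a tree ensemble, how much can be gained by changing the distribution, and which distribution is safest when the ensemble is unknown?*

### 1.1 Sampling Distributions for Shapley Estimators

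**Comparing Distributions.** KernelSHAP [LL17] samples size $h$ with probability proportional to $1/(h(d-h))$. LeverageSHAP [MW25] samples sizes uniformly. Chen et al. [Che+25] analyze both, along with their geometric mean, the *modified $\ell_2$* distribution. They show that kernel and modified $\ell_2$ weights can beat leverage scores by factors of $d/\log d$ and $\sqrt d$, respectively. Their example has interactions of order $d-O(1)$, and leverage scores do best in their experiments on trees. Whether practical models exhibit such an advantage is left open in their Section 2.3.

**Choosing a Distribution.** For a known game, the best distribution is given by Neyman allocation [Ney34]. Several estimators tune their allocation to the game [CGMT17, LLZT26]. Among fixed distributions, the modified $\ell_2$ weights also appear in [LY24], and Li, Yu and Low [LYL26] show that they uniquely minimize a worst-case query bound over bounded games. That criterion measures absolute error. We instead compare a distribution with the best one *for the same game*.

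**Polynomial Methods.** Our proofs use symmetrization [MP69], classical polynomial inequalities [BE95], and a decomposition due to Blekherman [LPWY16]. Random restrictions and degree bounds have been combined before to study sparse polynomials, for example in [KLMY21]. Our extremal ensemble adapts the approximation of OR by a Chebyshev-type polynomial of smaller ORs, known from degree–weight tradeoffs [STT12, BW17], and sparsifies it as in [BS92]. The arcsine law is well known in polynomial sampling [RW12], and the constant in Theorem 2.4 is a Nikolskii constant of the kind studied in [LL15].

### 1.2 Our Contribution

- **Tight Separations for Tree Ensembles:** No size distribution, even one tailored to the model, improves on leverage scores by more than $O(D)$. One ensemble attains this bound and all the pairwise separations at once. The bounds are uniform in the depth, the number of trees and the dimension.
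- **An Exact Constant:** For even depth, we express the largest advantage of KernelSHAP over LeverageSHAP through a zero of a discrete Chebyshev polynomial.
- **Optimality of Modified $\ell_2$ Sampling:** We prove a lower bound with the sharp constant for every fixed distribution. Up to a vanishing change in total variation, only the modified $\ell_2$ distribution attains it.

Sections 2.1 and 2.2 define the estimators and models. Sections 2.3 and 2.4 state the results, and Appendix A contains the proofs.

## 2 Sharp Limits for Tree Ensembles

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Estimators and Sampling Schemes

The *residual* of a game is $r(S)=v(S)-v(\emptyset)-\sum_{i\in S}\phi_i^*$. It vanishes at $\emptyset$ and $[d]$. We consider only games with $r\not\equiv0$. For $1\le h\le d-1$, define

$$a_h=\frac{h(d-h)}{d^2},\qquad R_h=\mathbb E_{|S|=h}\big[r(S)^2\big],\qquad \rho_h=\frac{R_h}{a_h}.$$

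We call $(\rho_h)$ the *profile* of the game.

Let $q$ be a positive distribution on $\{1,\dots,d-1\}$. The regression estimator $\widehat\phi$ draws $m$ independent coalitions, each uniform given its size $h\sim q$. It fits an additive game to $v-v(\emptyset)$ by least squares with weights $1/(a_hq_h)$, subject to $\sum_i\widehat\phi_i=v([d])-v(\emptyset)$.

By [Che+25, Theorem 2.2], $O(\gamma_q/(\delta\varepsilon^2)+\eta_q\log(d/\delta))$ samples give Euclidean error at most $\varepsilon$ with probability $1-\delta$. In our notation, $\eta_q=\max_h1/q_h$ and

$$\gamma_q=\frac1d\sum_h\frac{\rho_h}{q_h},\qquad\text{so that}\qquad \gamma_*:=\inf_q\gamma_q=\frac1d\Big(\sum_h\sqrt{\rho_h}\Big)^2 \tag{2.1}$$

by Cauchy–Schwarz. The following routine variant of [Che+25, Appendix D] shows that ratios of $\gamma$ describe actual errors.

**Proposition 2.1.** *Let $\Lambda_q=\max_{0<|S|<d} r(S)^2/(d\,a_{|S|}q_{|S|}^2)$, and suppose $m\ge\Lambda_q/\gamma_q+C\eta_q\log d$. Then $\|\widehat\phi-\phi^*\|^2$ is at most $400\gamma_q/m$ with probability at least $0.98$. It is at least $\gamma_q/(5m)$ with probability at least $0.05$.*

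The interpolating family of [Che+25] is $q_h\propto a_h^{-\tau}$ for $\tau\in[0,1]$. For this family we write

$$\gamma_\tau=Z_\tau\sum_h a_h^\tau\rho_h,\qquad Z_\tau=\frac1d\sum_h a_h^{-\tau}. \tag{2.2}$$

The values $\tau=0,\frac12,1$ give leverage scores, modified $\ell_2$ weights and kernel weights. Their normalizers are $Z_0=1-1/d$, $Z_{1/2}=\Theta(1)$ and $Z_1=2H_{d-1}$, where $H_n$ is the $n$th harmonic number.

### 2.2 Games Induced by Tree Ensembles

Identify coalitions with vectors $x\in\{0,1\}^d$. Let $\mathcal T(k,T)$ be the set of sums of at most $T$ decision trees on $x$, each of depth at most $k$ and with real leaves. Write $\mathcal T(k,\infty)$ when the number of trees is unrestricted. A monomial is a tree, so $\mathcal T(k,\infty)$ is exactly the set of games of degree (interaction order) at most $k$.

A model that adds or averages $T$ trees of depth $k$ gives a game in $\mathcal T(k,T)$ when explained against one baseline. Averaging over $n$ baselines gives a game in $\mathcal T(k,nT)$. Averaging over an arbitrary baseline distribution gives one in $\mathcal T(k,\infty)$.

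### 2.3 Tight Separations Between Distributions

**Theorem 2.2.** *Let $2\le k\le d$, $1\le T\le\infty$ and $D=\min\{d,k^2,k\log_2 2T\}$. For all $0\le\sigma\le\tau\le1$,*

$$\sup_{v\in\mathcal T(k,T)}\frac{\gamma_0}{\gamma_*}=\Theta(D),\qquad \sup_{v\in\mathcal T(k,T)}\frac{\gamma_\sigma}{\gamma_\tau}=\Theta\Big(\frac{Z_\sigma}{Z_\tau}D^{\tau-\sigma}\Big),$$

*with absolute constants. A single game attains all the lower bounds. For that game and $\tau\in\{0,\frac12,1\}$, Proposition 2.1 applies once $m\ge CdD^2\log^2d$.*

| Largest ratio of $\gamma$ | All games | $T$ trees of depth $k$ |
|---|---|---|
| Leverage / kernel | $d/\log d$ | $D/\log d$ |
| Leverage / modified $\ell_2$ | $\sqrt d$ | $\sqrt D$ |
| Modified $\ell_2$ / kernel | $\sqrt d/\log d$ | $\sqrt D/\log d$ |
| Leverage / best for the game | $d$ | $D$ |

**Table 1:** Tight orders. The first three entries for all games are from [Che+25].

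A single tree allows a gain of order $k$ over leverage scores. Adding trees raises this only logarithmically, until it saturates at $k^2$. The upper bound permits leaves of any magnitude and arbitrary cancellation between trees. In particular, the full separation of [Che+25] requires $k=\Omega(\sqrt d)$ and $\log 2T=\Omega(d/k)$.

The same ratios hold for the matrix-vector estimator of [Che+25] and, when $k\ge8$, under paired sampling [CL21]; see Remark A.6.

When $T$ is unrestricted, the first row of Table 1 can be computed exactly.

**Theorem 2.3.** *Let $2\le k<d/2$. Let $\xi$ be the smallest zero of the orthogonal polynomial of degree $k+1$ for the uniform measure on $\{1,\dots,d-1\}$. Then*

$$\sup_{v\in\mathcal T(k,\infty)}\frac{\gamma_0}{\gamma_1}\le\frac{d(d-1)}{2H_{d-1}\,\xi(d-\xi)},$$

*with equality when $k$ is even.*

For fixed $k$ and $d\to\infty$, the right side is $(C_k+o(1))/H_{d-1}$. Here $C_k=2/(1-\zeta^2)$, where $\zeta$ is the largest zero of the Legendre polynomial of degree $k+1$. For example, $C_2=5$, $C_6\approx20.2$ and $C_{10}\approx46.4$. Thus, at any fixed depth and in high enough dimension, leverage scores beat kernel weights on *every* ensemble.

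### 2.4 The Best Distribution for an Unknown Ensemble

Define the *regret* of a distribution by

$$\operatorname{Reg}(q)=\sup_{v\in\mathcal T(k,\infty)}\gamma_q/\gamma_*.$$

For $k=d$, all games are allowed, and (2.1) gives $\operatorname{Reg}(q)=\max_h1/q_h$, attained by one of the games $\mathbf 1\{|S|=h\}$. Leverage scores are then the unique minimizer. The answer changes when the depth is small compared with $d$.

Let $\mu$ denote the modified $\ell_2$ distribution. Let

$$K=\pi\sup_g\|g\|_2^2/\|g\|_1^2,$$

where $g$ ranges over nonzero complex functions in $L^1(\mathbb R)$ with spectrum in $[-1,1]$. The spectrum is the support of $\widehat g(s)=\int g(t)e^{-ist}dt$. Plancherel's identity gives $K\le1$, and the choice $\widehat g(s)=(1-|s|)_+$ gives $K\ge1/3$.

**Theorem 2.4.** *Let $k\to\infty$ and $d/k^6\to\infty$. Then:*

1. *Uniformly over $q$, $\operatorname{Reg}(q)\ge\big(1+\operatorname{TV}(q,\mu)^2-o(1)\big)Kk$, where $\operatorname{TV}$ is total variation distance.*
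2. *$\inf_q\operatorname{Reg}(q)=(1+o(1))Kk$.*
3. *$\operatorname{Reg}(\mu)\le(2+o(1))Kk$. Leverage scores have regret $\Theta(k^2)$, and kernel weights have regret $\Theta(k\log d)$.*

By parts 1 and 2, every asymptotically optimal sequence of distributions satisfies $\operatorname{TV}(q,\mu)\to0$. The optimal sequence we construct is $\mu$ with a vanishing amount of extra mass on extreme sizes.

## 3 Discussion

On tree ensembles, the possible gain over leverage scores is governed by $D$. This affects how benchmarks should be read. Experiments on trees of fixed depth cannot reveal an advantage over leverage scores that grows with the dimension, however many trees they use.

**Limitations.** We compare size-based sampling distributions for a fixed estimator, and do not bound methods that fit nonlinear surrogates. The extremal ensembles are constructed, and we do not claim that training produces them. A nonlinear link applied after summing the trees generally takes the game outside our class.

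**Practical Prescription.** For deep ensembles in high dimension, Theorem 2.4 supports modified $\ell_2$ weights as a default. Their asymptotic regret is within a factor of two of the optimum, and they require no knowledge of $k$.

**Future Work.** The dependence of the optimal regret on $T$ remains open, as does its behavior when $d=O(k^6)$.

## A Proofs of the Main Results

### A.1 Notation and Tools

We write $|x|$ for Hamming weight and use three elementary facts.

**Symmetrization.** A monomial of degree $\ell$ on $\{0,1\}^n$ has average $\binom h\ell/\binom n\ell$ over inputs of weight $h$. Hence the average of any polynomial of degree at most $\ell$ is a polynomial in $h$ of degree at most $\ell$.

**Games with zero Shapley values.** Let $\chi(x)=(x_1-x_2)(x_3-x_4)$. Suppose $u$ is invariant under each of the swaps $1\leftrightarrow2$ and $3\leftrightarrow4$. Each swap negates $\chi u$, and each player is fixed by at least one swap. So all Shapley values of $\chi u$ vanish, and $\chi u$ is its own residual.

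**The Fejér polynomial.** The identity $\omega_{j,W}(W\sin^2t)=\sin^2(jt)/(j^2\sin^2t)$ defines a polynomial of degree $j-1$ satisfying

$$\omega_{j,W}(0)=1,\qquad 0\le\omega_{j,W}(s)\le\min\{1,W/(j^2s)\}\quad(0<s\le W). \tag{A.1}$$

**Imported Theorem A.1** (Markov's inequalities; see [BE95]). *If a real polynomial $P$ of degree at most $n$ satisfies $|P|\le M$ on $[0,W]$, then $|P^{(\ell)}|\le M(2n^2/W)^\ell/(2\ell-1)!!$ on $[0,W]$ for every $\ell\ge1$.*

**Lemma A.2.** *Let $P$ be a real polynomial of degree at most $n$, where $n,W\ge1$. At least $W/(8n^2)$ integers $s\in[0,W]$ satisfy $|P(s)|\ge|P(0)|/2$.*

*Proof.* By Imported Theorem A.1, $|P|$ is at least half its maximum on a subinterval of length $y=W/(4n^2)$. This interval contains at least $\lfloor y\rfloor$ integers. The point $0$ always qualifies, and $\max\{1,\lfloor y\rfloor\}\ge y/2$. ∎

### A.2 Proof of Proposition 2.1

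By [Che+25, Theorem 2.1], $\phi^*=QU^{\mathsf T}b_\alpha+\alpha\mathbf 1$, where $Q$ and $U$ have orthonormal columns and $\alpha=(v([d])-v(\emptyset))/d$. For $|S|=h$, the row $u_S$ of $U$ has squared norm $1/\binom dh$. The vector $z=(I-UU^{\mathsf T})b_\alpha$ has entries satisfying $z_S^2=r(S)^2/(d\,a_h\binom dh)$.

Put $p_S=q_h/\binom dh$. Let $M$ and $\bar X$ be the sample means of $u_Su_S^{\mathsf T}/p_S$ and $X=u_Sz_S/p_S$. The subspace embedding bound in [Che+25, Appendix A.2] gives $\|M-I\|\le1/2$ with probability at least $0.99$ when $m\ge C\eta_q\log d$. On this event, the normal equations give $\widehat\phi-\phi^*=QM^{-1}\bar X$, so

$$\tfrac49\|\bar X\|^2\le\|\widehat\phi-\phi^*\|^2\le4\|\bar X\|^2.$$

We have $\mathbb EX=0$, $\mathbb E\|X\|^2=\gamma_q$ and $\|X\|^2\le\Lambda_q$. Therefore

$$\mathbb E\|\bar X\|^2=\frac{\gamma_q}m,\qquad \mathbb E\|\bar X\|^4\le\frac{3\gamma_q^2}{m^2}+\frac{\Lambda_q\gamma_q}{m^3}\le\frac{4\gamma_q^2}{m^2}.$$

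The first identity gives $\|\bar X\|^2\le100\gamma_q/m$ with probability at least $0.99$. The Paley–Zygmund inequality gives $\|\bar X\|^2\ge\gamma_q/(2m)$ with probability at least $1/16$. Both claims follow. ∎

### A.3 Upper Bound for Tree Ensembles

**Proof Sketch:** A large gain over leverage scores requires a profile with a narrow peak. We group features into random blocks so that the ensemble has degree $O(\log 2T)$ with probability at least $1/2$. This remains true after conditioning on any one block. We can therefore discard the failure event using only $r^2\ge0$, with no bound on the leaves. Lemma A.2 is then applied twice: first to move away from the extreme sizes, and then to widen the peak.

Set

$$j=\min\{k,\lceil\log_2 4T\rceil\},\qquad W=\lfloor jd/(48k)\rfloor.$$

Then $j\ge2$ and $kj\le3\min\{k^2,k\log_2 2T\}$. For disjoint sets $B_1,\dots,B_n$, let $\mathcal G$ be the event that $z\mapsto r(\bigcup_{i:z_i=1}B_i)$ has degree at most $j$ on $\{0,1\}^n$.

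**Lemma A.3.** *Let $v\in\mathcal T(k,T)$ with $k\le d/4$, and fix any $B_1$ with $|B_1|\le d/2$. Choose $B_2,\dots,B_n$ uniformly among disjoint subsets of $[d]\setminus B_1$ with prescribed sizes summing to at most $W$. Then $\mathbb P[\mathcal G]\ge1/2$.*

*Proof.* If $j=k$, the event always holds, so assume $j\ge\log_2 4T$. Since $r-v$ is affine, $\mathcal G$ can fail only if, for some tree and some $z$, the path followed meets at least $j$ blocks other than $B_1$.

Fix a tree, the bit $z_1$, and a string of $j$ further bits. Walk down the tree, revealing the block membership of each queried feature. Assign the $i$th bit of the string to the $i$th new block encountered among $B_2,\dots,B_n$, and stop at the $j$th such block. Features outside all blocks have value zero. Every offending path is found by one of these walks.

Given the past, a newly queried feature lies in $B_2\cup\dots\cup B_n$ with probability at most $W/(d/2-k)\le4W/d$. A walk queries at most $k$ features. A union bound gives

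$$\mathbb P[\mathcal G^c]\le T\,2^{j+1}\binom kj\Big(\frac{4W}d\Big)^j\le2T\Big(\frac e6\Big)^j\le\frac12.\qquad∎$$

**Theorem A.4.** *There is an absolute constant $c_0\in(0,1)$ such that, for every $v\in\mathcal T(k,T)$, at least $c_0d/D$ sizes $h$ satisfy $\rho_h\ge c_0\max_i\rho_i$.*

*Proof.* If $d\le96kj$, then $D\ge d/288$ and one size suffices. Otherwise $k\le d/4$, $kj\le3D$ and $W\ge jd/(96k)$.

Let $h_0$ maximize the profile. Replacing $v(S)$ by $v(S^c)$ preserves $\mathcal T(k,T)$ and reflects the profile, so we may assume $h_0\le d/2$.

**Step 1: Moving away from the boundary.** We find a size $h_1$ with

$$\frac W{96j^2}\le h_1\le\frac d2,\qquad \frac{R_{h_1}}{h_1}\ge\frac{R_{h_0}}{4h_0}. \tag{A.2}$$

If $h_0\ge W/j^2$, take $h_1=h_0$. Otherwise draw $n=\lfloor W/h_0\rfloor\ge4$ uniformly random disjoint blocks of size $h_0$. For $0\le i\le n$, set

$$P(i)=\mathbb E\big[\mathbf 1_{\mathcal G}\,r(B_1\cup\dots\cup B_i)^2\big].$$

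The blocks are exchangeable and $\mathcal G$ does not depend on their order. By symmetrization, $P$ agrees with a polynomial of degree at most $2j$. It satisfies $P(0)=0$ and $0\le P(i)\le R_{ih_0}$. Applying Lemma A.3 conditionally on $B_1$ gives $P(1)\ge R_{h_0}/2$.

Apply Lemma A.2 to the polynomial $P(s+1)/(s+1)$ on $[0,n-1]$. It yields an integer $i\in[1,n]$ with $i\ge(n-1)/(32j^2)$ and $P(i)/i\ge R_{h_0}/4$. Since $(n-1)h_0\ge W/3$, the size $h_1=ih_0\le W$ satisfies (A.2).

**Step 2: Widening the peak.** Now draw a uniform block $B_1$ of size $h_1$, and $W$ distinct random singletons $B_2,\dots,B_{W+1}$ outside it. For $0\le s\le W$, set

$$F(s)=\mathbb E\big[\mathbf 1_{\mathcal G}\,r(B_1\cup\dots\cup B_{s+1})^2\big].$$

Symmetrizing over the singletons shows that $F$ has degree at most $2j$. As before, $0\le F(s)\le R_{h_1+s}$ and $F(0)\ge R_{h_1}/2$. By (A.1) and (A.2),

$$\omega_{j,W}(s)\le\min\{1,96h_1/s\}\le97h_1/(h_1+s).$$

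Apply Lemma A.2 to $F\omega_{j,W}$, which has degree at most $3j$. For at least $W/(72j^2)\ge cd/D$ integers $s\in[0,W]$, we obtain

$$\frac{97h_1}{h_1+s}R_{h_1+s}\ge F(s)\,\omega_{j,W}(s)\ge\frac{R_{h_1}}4.$$

Finally, $\rho_h\ge dR_h/h$ for all $h$, while $\rho_{h_0}\le2dR_{h_0}/h_0$. Together with (A.2), this gives $\rho_{h_1+s}\ge\rho_{h_0}/3104$ for each such $s$. ∎

### A.4 An Extremal Ensemble

**Proposition A.5.** *There is a game $v\in\mathcal T(k,T)$ with $|r|\le2$ such that*

$$\sum_h\rho_h\ge\frac{cd}{D^2},\qquad \sum_h(Da_h)^2\rho_h\le C\sum_h\rho_h. \tag{A.3}$$

*Proof.* If $k<8$, then $D<64$. The game $x_1x_2$ has constant profile $d/(2(d-1))$ and satisfies the claim.

For $k\ge8$, we choose new parameters

$$j=\max\{1,\lfloor D/(50k)\rfloor\},\qquad b=\lfloor k/(8j)\rfloor\ge1,\qquad D'=j^2b.$$

Since $D\ge k$, we have $D/1600\le D'\le D/8$. Outside features $1,\dots,4$, choose a set $A$ of $jb$ features and $j^2$ further disjoint blocks of size $b$. This uses at most $4+2D'\le d$ features in total. Let $y_i$ be the OR of the features in block $i$.

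**A sparse polynomial.** Let $P=\omega_{j,j^2}^3$. It has degree at most $3(j-1)$, with $P(0)=1$ and $0\le P(s)\le\min\{1,s^{-3}\}$ on $[0,j^2]$. Newton's formula gives

$$P(|y|)=1+\sum_{\ell\ge1}\Delta^\ell P(0)\sum_{|I|=\ell}\prod_{i\in I}y_i.$$

We have $|\Delta^\ell P(0)|\le\max_{[0,j^2]}|P^{(\ell)}|$. By Imported Theorem A.1, the absolute values of the nonconstant coefficients sum to at most

$$\sum_{\ell\ge1}\frac{j^{2\ell}}{\ell!}\cdot\frac{18^\ell}{(2\ell-1)!!}=\sum_{\ell\ge1}\frac{(6j)^{2\ell}}{(2\ell)!}\le e^{6j}.$$

If $j=1$, put $\widetilde P=P=1$. If $j\ge2$, sample $2^{30j}$ nonconstant monomials with probabilities proportional to their absolute coefficients. Form the unbiased average and add the constant term. Hoeffding's inequality and a union bound over the $2^{j^2}$ inputs give a realization $\widetilde P$ with

$$\widetilde P(0)=1,\qquad |\widetilde P(y)-P(|y|)|\le e^{-j}\quad\text{for all }y.$$

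In this case $T\ge2^{50j-1}$. So in both cases $\widetilde P$ has at most $T$ monomials.

**The game.** Define

$$v(x)=\chi(x)\,\mathbf 1\{x_A=0\}\,\widetilde P(y).$$

Each monomial contributes a function of at most $4+4jb\le k$ features. Hence $v\in\mathcal T(k,T)$. By Section A.1, $r=v$, and $|v|\le2$.

**Its profile.** Let $\mathbb E_p$ denote expectation over independent Bernoulli$(p)$ features. Conditioning on $|x|$ gives

$$f(p):=\frac{\mathbb E_p[v^2]}{p(1-p)}=\frac1d\sum_h\rho_h\,\beta_h(p),$$

where $\beta_h$ is the Beta$(h,d-h)$ density. This density has mean $h/d\ge a_h$, so

$$\int_0^1f=\frac1d\sum_h\rho_h,\qquad \int_0^1p^2f\ge\frac1d\sum_ha_h^2\rho_h. \tag{A.4}$$

By independence, $f(p)=4p(1-p)^{1+jb}\,\mathbb E_p[\widetilde P^2]$. The event $y=0$ gives

$$\int_0^1f\ge4\int_0^1p(1-p)^{2D'+1}\,dp\ge\frac1{5D'^2}.$$

The variable $|y|$ is binomial with mean $\lambda\ge\frac12\min\{D'p,j^2\}$. Splitting at $|y|=\lambda/2$ and using a Chernoff bound gives $\mathbb E_p[P(|y|)^2]\le C(1+\lambda)^{-6}$. Hence $\mathbb E_p[\widetilde P^2]\le C(1+D'p)^{-6}+Cj^{-12}$, and

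$$\int_0^1p^2f\le C\int_0^\infty p^3\big((1+D'p)^{-6}+j^{-12}e^{-jbp}\big)\,dp\le\frac C{D'^4}.$$

Substituting both bounds into (A.4) proves (A.3). ∎

**Proof of Theorem 2.2.** Write $\mathbb E_\rho$ for expectation over $h$ drawn proportionally to $\rho_h$.

*Upper bounds.* Theorem A.4 gives

$$\gamma_0\le\max_h\sqrt{\rho_h}\cdot\sum_h\sqrt{\rho_h}\le c_0^{-3/2}\frac Dd\Big(\sum_h\sqrt{\rho_h}\Big)^2=c_0^{-3/2}D\gamma_*.$$

It also gives $\sum_h\rho_h\ge c_0^2(d/D)\max_h\rho_h$. At most $4td$ sizes have $a_h<t$. For $t=c_0^2/(8D)$, these sizes therefore carry at most half of the profile. It follows that

$$\tfrac12t^\sigma\le\mathbb E_\rho[a_h^\sigma]\le2\,\mathbb E_\rho\big[a_h^\sigma\mathbf 1\{a_h\ge t\}\big]\le2t^{\sigma-\tau}\,\mathbb E_\rho[a_h^\tau]. \tag{A.5}$$

By (2.2), this is the upper bound on $\gamma_\sigma/\gamma_\tau$.

*Lower bounds.* Take the game of Proposition A.5. By (A.3) and Jensen's inequality, $\mathbb E_\rho[a_h^\tau]\le CD^{-\tau}$. By (A.5), $\mathbb E_\rho[a_h^\sigma]\ge cD^{-\sigma}$. This gives the lower bound on $\gamma_\sigma/\gamma_\tau$. Next, Cauchy–Schwarz gives

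$$d\gamma_*\le\sum_h(1+Da_h)^2\rho_h\cdot\sum_h(1+Da_h)^{-2}\le C\sum_h\rho_h\cdot\frac{4d}D,$$

so $\gamma_0/\gamma_*\ge cD$.

*Sample size.* For this game and $q_h\propto a_h^{-\tau}$, we have

$$\gamma_\tau\ge cZ_\tau dD^{-2-\tau},\qquad \Lambda_q\le4dZ_\tau^2\max_ha_h^{2\tau-1},\qquad \eta_q\le dZ_\tau.$$

For $\tau=0,\frac12,1$, the ratio $\Lambda_q/\gamma_q$ is thus $O(dD^2)$, $O(D^{5/2})$ and $O(D^3\log d)$, respectively. Since $D\le d$, the stated value of $m$ suffices. ∎

**Remark A.6.** For the matrix-vector estimator, the parameter $\gamma(b_\alpha)$ of [Che+25] is (2.1) with $r(S)=v(S)-v(\emptyset)-\alpha|S|$. The upper bounds use only that $r-v$ is affine and that $r(\emptyset)=r([d])=0$. The example for $k\ge8$ has $r=v$ under either definition, and the lower bounds for $k<8$ are immediate.

Under paired sampling from a symmetric distribution, $u_{S^c}=-u_S$ shows that the relevant parameter is twice that of the game $(v(S)-v(S^c))/2$. This game lies in $\mathcal T(k,2T)$, so the upper bounds persist. In the example for $k\ge8$, the functions $v(S)$ and $v(S^c)$ have disjoint supports. The new profile is therefore $(\rho_h+\rho_{d-h})/4$, which still satisfies (A.3).

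### A.5 Proof of Theorem 2.3

**Imported Theorem A.7** (Blekherman; see [LPWY16]). *If $r$ has degree at most $k\le d/2$ on $\{0,1\}^d$, then for $h=0,\dots,d$,*

$$\mathbb E_{|x|=h}[r(x)^2]=\sum_{\ell=0}^k s_\ell(h)\prod_{i=0}^{\ell-1}(h-i)(d-h-i),$$

*where each $s_\ell$ is a sum of squares of real polynomials of degree at most $k-\ell$.*

Write $y=h(d-h)$, so that $(h-i)(d-h-i)=y-i(d-i)$. Since $r$ vanishes at $\emptyset$ and $[d]$, each polynomial squared in $s_0$ is divisible by $y$. Hence $\rho_h$ is a sum of terms $w(y)P(h)^2$ with $\deg P\le k-1$, where

$$w(y)=y\qquad\text{or}\qquad w(y)=\prod_{i=1}^{\ell-1}\big(y-i(d-i)\big).$$

On the values of $y$ arising from $h=1,\dots,d-1$, each such $w$ is nonnegative and nondecreasing. Indeed, the product vanishes when $\min\{h,d-h\}<\ell$, and otherwise all its factors are positive.

Gaussian quadrature with $k+1$ nodes for the uniform measure has positive weights and is exact through degree $2k+1$. By symmetry, its nodes lie in $[\xi,d-\xi]$. Therefore

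$$\sum_hyP(h)^2\ge\xi(d-\xi)\sum_hP(h)^2. \tag{A.6}$$

Reweighting a measure by a nonnegative nondecreasing function of $y$ cannot decrease the mean of $y$. So (A.6) also holds with $wP^2$ in place of $P^2$. Summing the terms gives $\sum_hy\rho_h\ge\xi(d-\xi)\sum_h\rho_h$. By (2.2), this is the claimed bound.

Now let $k$ be even. Let $P$ be the orthogonal polynomial of degree $k+1$ divided by $(h-\xi)(h-d+\xi)$. It vanishes at all nodes except the two extreme ones, so (A.6) is an equality. It also satisfies $P(d-h)=-P(h)$.

The game $v(x)=(x_1-x_2)P(|x|)$ has degree at most $k$ and is invariant under complementation. Complementation negates Shapley values, so $\phi^*=0$ and $r=v$. Finally, $R_h=2yP(h)^2/(d(d-1))$. Thus $\rho_h\propto P(h)^2$, and the bound is attained. ∎

### A.6 Proof of Theorem 2.4

**Proof Sketch:** In the coordinate $h/d=\sin^2(\theta/2)$, the distribution $\mu$ is nearly uniform and $R_h$ is a trigonometric polynomial. Such a polynomial can peak equally sharply at every interior angle. Averaging over the position of the peak penalizes any departure from $\mu$.

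Define $\theta_h\in[0,\pi]$ by $h/d=\sin^2(\theta_h/2)$. Since $\mu_h\propto a_h^{-1/2}$, (2.1) becomes

$$\frac{\gamma_q}{\gamma_*}=\frac{\sum_h\mu_h^2R_h/q_h}{\big(\sum_h\mu_h\sqrt{R_h}\big)^2}. \tag{A.7}$$

Consecutive angles differ by $O(d^{-1/2})$. Comparison with the integral of $(p(1-p))^{-1/2}$ gives $d^{-1}\sum_{i\le h}a_i^{-1/2}=\theta_h+O(d^{-1/2})$. Hence, for Lipschitz $f$,

$$\sum_h\mu_hf(\theta_h)=\frac1\pi\int_0^\pi f+O\big(\operatorname{Lip}(f)\,d^{-1/2}\big). \tag{A.8}$$

Below, $\delta>0$ is small and fixed while $k\to\infty$. We let $\delta\to0$ afterwards.

**Lower bound.** Choose a Schwartz function $g$ with spectrum in $[-1,1]$, $\|g\|_1=1$ and $\pi\|g\|_2^2\ge K-\delta$. To obtain one, take a near-extremizer $g_0$ and normalize $g_0((1-\epsilon)t)\psi_1(\epsilon t)$ for small $\epsilon$. Here $\psi_1$ is Schwartz, has spectrum in $[-1,1]$, and satisfies $\psi_1(0)=1$.

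Let $n=k-2$. For $t\in[\delta,\pi-\delta]$, define

$$g_t(\theta)=\sum_{l\in\mathbb Z}\sum_\pm n\,g\big(n(\pm\theta+2\pi l-t)\big).$$

By Poisson summation, $g_t$ is an even trigonometric polynomial of degree at most $n$. It therefore equals $P_1(p)+iP_2(p)$, where $p=\sin^2(\theta/2)$ and $P_1,P_2$ are real polynomials of degree at most $n$. Let $\chi'$ be a copy of $\chi$ on features $5,\dots,8$, and put

$$v_t(x)=\chi(x)P_1(|x|/d)+\chi'(x)P_2(|x|/d).$$

This game has degree at most $k$ and is its own residual. The cross term in $v_t^2$ averages to zero under the swap $1\leftrightarrow2$. Thus $R_h=w_h|g_t(\theta_h)|^2$, where

$$w_h=\mathbb E_{|x|=h}[\chi^2]=\tfrac14\sin^4\theta_h+O(1/d).$$

We have $\|g_t\|_\infty=O(k)$ and $\operatorname{Lip}(g_t)=O(k^2)$. So (A.8) gives, uniformly in $t$,

$$\sum_h\mu_h\sqrt{R_h}\le\frac1{2\pi}\int_{\mathbb R}n\,|g(n(\theta-t))|\sin^2\theta\,d\theta+o(1)=(1+o(1))\frac{\sin^2t}{2\pi}.$$

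Substituting into (A.7),

$$\operatorname{Reg}(q)\ge(1-o(1))\,\pi^2\sum_h\frac{\mu_h^2}{q_h}\cdot\frac{4w_h}{\sin^4t}\,|g_t(\theta_h)|^2.$$

Integrate this over $t\in[\delta,\pi-\delta]$. On the right, keep only the sizes in $\mathcal B=\{h:\theta_h\in[2\delta,\pi-2\delta]\}$ and the range $|t-\theta_h|\le k^{-1/2}$. In this range, $4w_h/\sin^4t=1+o(1)$ and $g_t(\theta_h)=n\,g(n(\theta_h-t))+o(1)$. The integral multiplying $\mu_h^2/q_h$ is therefore at least $(1-o(1))\,n\|g\|_2^2$. The interval of integration has length less than $\pi$, so

$$\operatorname{Reg}(q)\ge(K-\delta-o(1))\,k\sum_{h\in\mathcal B}\frac{\mu_h^2}{q_h}. \tag{A.9}$$

We have $\mu(\mathcal B^c)=O(\delta)$ and $\operatorname{TV}(q,\mu)\le\sum_{\mathcal B}|\mu_h-q_h|+\mu(\mathcal B^c)$. By Cauchy–Schwarz,

$$\sum_{\mathcal B}\frac{\mu_h^2}{q_h}=\sum_{\mathcal B}\frac{(\mu_h-q_h)^2}{q_h}+2\mu(\mathcal B)-q(\mathcal B)\ge1+\operatorname{TV}(q,\mu)^2-O(\delta).$$

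Letting $\delta\to0$ proves part 1.

**Upper bound.** Fix $v\in\mathcal T(k,\infty)$. All error terms below are uniform in $v$.

By symmetrization, $R_h=G(\theta_h)$ for a real even trigonometric polynomial $G$ of degree at most $2k$, which is nonnegative at $\theta_0,\dots,\theta_d$. Bernstein's inequality $\|G'\|_\infty\le2k\|G\|_\infty$ shows that $G+\beta\ge0$ everywhere for $\beta=Ck\|G\|_\infty/\sqrt d$. By the Fejér–Riesz theorem, $G+\beta=|F|^2$ for a trigonometric polynomial $F$ with frequencies in $[-k,k]$.

Let $M=\pi^{-1}\int_0^\pi|F|$. Since $|F|$ is even, every Fourier coefficient of $F$ is at most $M$ in modulus. Hence $\|F\|_\infty\le(2k+1)M$, $\operatorname{Lip}(F)=O(k^2M)$ and $\beta=O(k^3M^2/\sqrt d)=o(M^2)$. With (A.8), this gives

$$R_h\le|F(\theta_h)|^2,\qquad \sum_h\mu_h\sqrt{R_h}\ge(1-o(1))M. \tag{A.10}$$

Fix a Schwartz function $\psi_0$ with unit $L^2$ norm and spectrum in $[-1,1]$. Set $\psi(s)=k^{1/4}\psi_0(\sqrt k\,s)$. For each $t$, the product $F(\theta)\psi(\theta-t)$ has spectrum in $[-k-\sqrt k,\,k+\sqrt k]$. Rescaling the definition of $K$ gives

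$$\int_{\mathbb R}|F(\theta)\psi(\theta-t)|^2\,d\theta\le\frac{K(k+\sqrt k)}\pi\Big(\int_0^\pi|F(\theta)|\,\Psi_\theta(t)\,d\theta\Big)^2,$$

where $\Psi_\theta(t)=\sum_{l,\pm}|\psi(\pm\theta+2\pi l-t)|$. Integrate over $t$ in an interval $I$. By Minkowski's inequality, the right side becomes at most

$$(1+o(1))\,\pi KkM^2\sup_{\theta\in[0,\pi]}\|\Psi_\theta\|_{L^2(I)}^2.$$

We use two choices of $I$.

- For $I=[-\pi,\pi]$, the left side becomes $2\int_0^\pi|F|^2$. Each choice of sign in $\Psi_\theta$ contributes norm $1+o(1)$, so $\|\Psi_\theta\|_{L^2(I)}\le2+o(1)$.
- For $I=[\delta,\pi-\delta]$, the left side is at least $(1-o(1))\int_{2\delta}^{\pi-2\delta}|F|^2$. Every term of $\Psi_\theta$ other than $|\psi(\theta-t)|$ is centered at distance at least $\delta$ from $I$. Rapid decay gives $\|\Psi_\theta\|_{L^2(I)}\le1+o(1)$.

Let $\mathcal B'=\{h:\theta_h\in[3\delta,\pi-3\delta]\}$. Apply (A.8) to $|F|^2$, multiplied by a Lipschitz cutoff in the second case. The error is $O(k^3M^2/\sqrt d)=o(M^2)$. Therefore

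$$\sum_h\mu_hR_h\le(2+o(1))KkM^2,\qquad \sum_{h\in\mathcal B'}\mu_hR_h\le(1+o(1))KkM^2. \tag{A.11}$$

The first inequality, with (A.7) and (A.10), gives $\operatorname{Reg}(\mu)\le(2+o(1))Kk$.

For part 2, take $q_h$ proportional to $\mu_h$ on $\mathcal B'$ and to $\delta^{-1/2}\mu_h$ elsewhere. The normalizing constant is at most $1+2\sqrt\delta+o(1)$. By (A.7), (A.10) and (A.11),

$$\operatorname{Reg}(q)\le\big((1+2\sqrt\delta)^2+o(1)\big)Kk.$$

Letting $\delta\to0$ and using part 1 proves part 2.

It remains to treat the other two distributions in part 3. The claim for leverage scores is Theorem 2.2 with $D=k^2$. Kernel weights satisfy $q_h\ge c\mu_h/\log d$, so their regret is $O(k\log d)$. For fixed $\delta$, they also satisfy $q(\mathcal B)=O(1/\log d)$. Then (A.9) and $\sum_{\mathcal B}\mu_h^2/q_h\ge\mu(\mathcal B)^2/q(\mathcal B)$ give the matching lower bound. ∎
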